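# The Price of Partial Model Personalization: Client Similarity and Client Sampling Do Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), partial model personalization has been observed to worsen client drift in particular algorithms. We show that it carries a communication cost that no algorithm can avoid. Consider $m$ clients with $L$-smooth nonconvex losses, $\delta$-smooth pairwise differences and initial gap $\Delta$. For a single shared model, $O(\sqrt m\,\delta\Delta/\epsilon^2)$ client contacts are known to suffice for $\epsilon$-stationarity, so the savings from similarity and from sampling multiply. With partial personalization, we prove that the optimal number of contacts is
$$\Theta\bigl(\min\{m\delta,\ \sqrt m\,L\}\,\Delta/\epsilon^2\bigr).$$
Either saving is available, but not both. Making the personal parts well conditioned does not repair this: when $\delta/L$ is small enough, sampling saves nothing even if their condition number $\kappa$ is a constant. We also show that complete fine-tuning raises the optimal number of rounds to $\Theta(\min\{\kappa\delta,L\}\Delta/\epsilon^2)$. The lower bounds hold for randomized protocols with adaptive client selection, unrestricted messages and any dimension-independent number of local gradient queries.

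**Keywords:** federated learning, partial model personalization, client drift, second-order similarity, lower bounds.

## 1 Introduction

FL has two standard ways of saving communication. Local training reduces the number of rounds when the clients are similar. Client sampling, combined with variance reduction, reduces the number of clients contacted per round. For a single nonconvex model, gradient descent uses $O(mL\Delta/\epsilon^2)$ contacts. Second-order similarity improves this by a factor $\delta/L$, sampling improves it by a factor $1/\sqrt m$, and both improvements can be had at once [7].

*Partial model personalization* [2] gives each client a personal model in addition to the shared one. Zhu et al. [1] observed that this can exacerbate client drift in FedAlt and FedSim, and they designed the ADMM-based method FedAPM to counter it. Their explanation is that different personal models present the shared model with different objectives. This raises a question that the analysis of one method cannot answer. *Is the additional drift a defect of particular algorithms, or does personalization make the problem harder?*

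We prove that it makes the problem harder, and we determine by how much. The table gives the coefficient of $\Delta/\epsilon^2$.

| Cost | Single model (known upper bounds) | Partial personalization (tight) |
|---|---|---|
| Contacts | $\sqrt m\,\delta$ | $\min\{m\delta,\sqrt m L\}$ |
| Contacts, $\kappa$ constant and $\delta/L$ very small | $\sqrt m\,\delta$ | $m\delta$ |
| Rounds, personal models fully fine-tuned | $\delta$ | $\min\{\kappa\delta,L\}$ |

The first row is the main result. It uses the standard stationarity measure and assumes no convexity. When $\delta\le L/\sqrt m$, no dual variable, control variate or client selection rule improves on full participation by more than a constant factor.

The second row shows that constant conditioning does not restore the single-model rate. The third shows that fine-tuning multiplies the effective heterogeneity by $\kappa$. Its upper bound ends with a phase that moves *uphill* on the fine-tuned objective.

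## 2 Related Work

**Personalized FL.** Pillutla et al. [2] analyzed FedAlt and FedSim, Chen et al. [3] added control variates, and Zhu et al. [1] used ADMM. These are upper bounds, and they do not exploit second-order similarity. Mishchenko et al. [4] showed that personalization can remove the effect of heterogeneity when one shared model is optimal for all clients. Hanzely et al. [5] proved lower bounds for a convex, penalty-based formulation.

**FL under similarity.** Methods that exploit Hessian similarity go back to DANE [6]. For a single nonconvex model, Jiang et al. [7] reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with $O(m+\sqrt m\,\delta\Delta/\epsilon^2)$ expected contacts, under conditions implied by ours. Lower bounds under similarity appear in [8, 9], and in [10] for capped participation. All of these concern a single model. Without similarity, $\sqrt m L\Delta/\epsilon^2$ is the optimal order for finite-sum gradient queries [12, 13].

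**Techniques.** Our algorithms adapt DANE and the SARAH/SPIDER estimator [11, 12]. The lower bounds use randomly rotated chains [14], independent copies for different groups of components [15], smooth gates in the style of [16], and the quadratic coupling of [5, 17]. The uphill phase is a sup-convolution step [18]. The new ingredients are the two ways in which personal models defeat sampling, described in Section 4.4.

## 3 Preliminaries

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$, with $m\ge2$. A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

The shared model is $u$, and the personal models are $V=(v_1,\dots,v_m)$. We use the norms
$$\|V\|^2:=\frac1m\sum_i\|v_i\|^2,\qquad \|(V,u)\|^2:=\|V\|^2+\|u\|^2,$$
and take gradients in the corresponding inner product. By Jensen's inequality, if every $\varphi_i$ is $\lambda$-smooth, then so is $(V,u)\mapsto\frac1m\sum_i\varphi_i(v_i,u)$.

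### 3.2 Federated Protocols

**Definition 1 (Protocol).** In each round the server selects a set of clients, and each selected client counts as one *contact*. A selected client $i$ receives the entire transcript of earlier rounds. It makes at most $Q$ adaptive queries for the value and gradient of its loss $f_i$, at arbitrary points, and reports the answers. At the end, the server outputs a point $(V,u)$. All choices may be randomized. The cap $Q$ may depend on every problem parameter except the dimensions.

FedAPM, FedAlt and FedSim, run with a fixed budget of local gradient steps, are protocols. Collecting their personal models at the end costs one extra round.

## 4 Proposed Methods

### 4.1 Problem Formulation

Given an initial point $(V^0,u^0)$, we consider the problem of [1, 2] with equal weights:
$$\min_{V,u}\ F(V,u):=\frac1m\sum_{i=1}^m f_i(v_i,u).$$
The personal models have a common dimension, so that the losses can be compared. Requiring $v_1=\dots=v_m$ gives ordinary FL.

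### 4.2 Stationary Points

**Definition 2.** For $0<\eta\le\epsilon$, a point is *$(\epsilon,\eta)$-stationary* if
$$\|\nabla_uF\|\le\epsilon\quad\text{and}\quad\|\nabla_VF\|^2=\frac1m\sum_i\|\nabla_vf_i(v_i,u)\|^2\le\eta^2 .$$

The choice $\eta=\epsilon$ is the usual criterion. A smaller $\eta$ asks for better fine-tuning. We write $r:=\epsilon/\eta$, and $\Phi(u):=\inf_VF(V,u)$ for the fine-tuned objective.

### 4.3 Algorithmic Design

**Algorithm 1 (Delegated descent, tolerance $\xi$).** Start from $X=(V^0,u^0)$ and repeat the following steps. Write $x_i=(v_i,u)$ for client $i$'s part of $X$, and $y_i$ for its part of $Y$.

1. Every client reports $f_i(x_i)$ and $\nabla f_i(x_i)$.
2. With $\rho_i:=f_i-f_1$, client 1 forms the model
$$\hat F_X(Y):=\frac1m\sum_i\bigl[f_1(y_i)+\rho_i(x_i)+\langle\nabla\rho_i(x_i),y_i-x_i\rangle\bigr]+\delta\|Y-X\|^2 .$$
It runs gradient descent on $\hat F_X$ from $X$, with step $1/(3L)$, until $\|\nabla\hat F_X(Y)\|\le\xi/2$.
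3. If $\|Y-X\|\le\xi/(6\delta)$, return $Y$. Otherwise set $X:=Y$.

**Algorithm 2 (Sampling with replay, for $r\le\sqrt m$).** Set $b=\lceil\sqrt m/r\rceil$, $\tau=\lceil r\sqrt m\rceil$ and $T=\lceil12L\Delta/\eta^2\rceil$. For $t=0,\dots,T-1$:

1. If $\tau$ divides $t$, contact all clients and set $d^t=\nabla_uF(V^t,u^t)$. Otherwise draw $b$ clients independently and uniformly, and set
$$d^t=d^{t-1}+\frac1b\sum_{i\text{ drawn}}\bigl[\nabla_uf_i(v_i^t,u^t)-\nabla_uf_i(v_i^{t-1},u^{t-1})\bigr].$$
2. Set $u^{t+1}=u^t-d^t/(2Lr^2)$. For every $i$, define $v_i^{t+1}=v_i^t-\nabla_vf_i(v_i^t,u^t)/(2L)$.

Return $(V^t,u^t)$ for a uniformly random $t<T$.

The personal updates need no contact. Client $i$ recomputes $v_i^t$ from $u^0,\dots,u^{t-1}$ when it is next selected. This turns the virtual full participation used as a proof device in [2] into part of the algorithm.

Algorithm 1 sends the personal models to a delegate, so it is not a private method. Its purpose is to show that the lower bounds are attained.

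### 4.4 Discussions

Two mechanisms drive the lower bounds.

The first is *amplification*. A personal coordinate with curvature $\nu$, coupled to the shared model with strength $B$, moves $B/\nu$ times as far as the shared model does. Similarity compares Hessians at the same point, but personalized clients sit at different points. Each pair of clients can therefore have low curvature in a different block and magnify that block by about $\sqrt m$. The result is $m/2$ independent two-client problems, and a constant fraction of them must be solved.

The second is *keys*. Over a distance $\epsilon/\delta$, the clients' gradients can separate by order $\epsilon$. This displaces each personal model in a direction that only its owner can find. The common part of the loss then presents a sequence of locks, each opened by the keys of a different half of the clients. The average gradient remains large at every lock, yet any sample of at most half of the clients is stopped by one of them.

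## 5 Complexity Analysis

### 5.1 Main Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth, and $F(V^0,u^0)-\inf F\le\Delta$.

**Assumption 2 (Similarity).** Each $f_i-f_j$ is $\delta$-smooth, where $0<\delta\le L$.

**Assumption 3 (Personal conditioning).** Each $f_i(\cdot,u)$ is $(L/\kappa)$-strongly convex. The value $\kappa=\infty$ means that no convexity is assumed.

We define
$$K:=\min\{\kappa,\ \epsilon^2/\eta^2\}.$$
The usual criterion has $K=1$. If $\kappa<\infty$ and $\eta\le\epsilon/\kappa$, then $K=\kappa$ and Definition 2 implies $\|\nabla\Phi(u)\|\le2\epsilon$. This is the fully fine-tuned case.

Let $N_{\rm rnd}$ and $N_{\rm con}$ be the smallest budgets of rounds and of contacts, respectively, with which some protocol finds an $(\epsilon,\eta)$-stationary point with probability at least $2/3$. The protocol must do so on every instance, of any dimension, that satisfies Assumptions 1–3.

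### 5.2 Upper and Lower Bounds

The theorems rest on three lemmas and one proposition. All proofs are in the Appendix.

**Lemma 1 (Full participation).** Algorithm 1 reaches $\|\nabla F\|\le\xi$ in $O(1+\delta\Delta/\xi^2)$ rounds. Also, $N_{\rm rnd}=O(1+L\Delta/\epsilon^2)$.

**Lemma 2 (Final ascent).** Let $\kappa<\infty$. From a point with $\|\nabla F\|\le\epsilon/(8\sqrt\kappa)$, an $(\epsilon,\eta)$-stationary point can be found in $O(\kappa\log2\kappa)$ rounds, for any $\eta>0$.

**Lemma 3 (Sampling).** For $r\le\sqrt m$, Algorithm 2 gives $N_{\rm con}=O(m+r\sqrt m\,L\Delta/\epsilon^2)$.

**Proposition 1 (Lower bounds).** There are universal constants $c>0$ and $\bar C\ge1$ such that the following hold for every $a\in[1,r]$.

a) If $\kappa\ge\bar Ca^2$, then $N_{\rm rnd}\ge\lfloor c\min\{\delta a^2,L\}\Delta/\epsilon^2\rfloor$.

b) Let $2\le g\le m$ be an integer, and set $\kappa_g:=a^2+a\sqrt{m/g}$. If $\kappa\ge\bar C\kappa_g$, then
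$$N_{\rm con}\ge\frac m{12}\Bigl\lfloor c\,a^2\min\Bigl\{\delta,\frac{L}{2^g\kappa_g}\Bigr\}\frac{\Delta}{\epsilon^2}\Bigr\rfloor .$$

### 5.3 Optimal Complexity

Set $C_0:=4\bar C^2$. In the following theorems, $\kappa\in[C_0,\infty]$, and $\Delta/\epsilon^2$ exceeds a threshold that depends only on $m,L,\delta,K$.

**Theorem 1 (Rounds).** $\ N_{\rm rnd}\asymp\min\{\delta K,\,L\}\,\Delta/\epsilon^2$.

**Theorem 2 (Contacts).** If $\kappa^2\ge C_0mK$, and in particular if no convexity is assumed, then
$$N_{\rm con}\asymp\min\bigl\{m\delta K,\ \sqrt{mK}\,L,\ mL\bigr\}\,\Delta/\epsilon^2 .$$
For $\eta=\epsilon$ this is $\min\{m\delta,\sqrt mL\}\Delta/\epsilon^2$.

**Theorem 3 (Well-conditioned personal models).** Let $g$ be an integer with $\max\{2,C_0mK/\kappa^2\}\le g\le m$. The value $g=m$ always qualifies. If $\delta\le2^{-g}L/(K+\sqrt{mK/g})$, then
$$N_{\rm con}\asymp m\delta K\Delta/\epsilon^2 .$$

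The single-model bound of [7] does not involve $L$. Theorem 3 shows that, for every fixed $\kappa\ge C_0$, the best personalized bound not involving $L$ is that of full participation.

For $g=m$ and $\eta=\epsilon$, the separation holds on the same losses and from the same initial point. Tying the personal models together makes the hard instance solvable with $O(m+\sqrt m\,\delta\Delta/\epsilon^2)$ contacts by [7]. Leaving them free requires $\Omega(m\delta\Delta/\epsilon^2)$.

In all our hard instances, $f_i-f_j$ depends only on the personal model. Clients with equal parameters have exactly equal shared gradients, so all drift in the shared model is caused by personalization.

## 6 Conclusions and Future Work

The additional drift observed in [1] reflects a property of the problem. Under partial personalization, similarity and sampling do not compound, and fine-tuning multiplies heterogeneity by the personal condition number.

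One regime remains unresolved. When $\kappa^2<C_0mK$ and $\delta$ exceeds the thresholds of Theorem 3, our bounds on contacts need not match. We do not know whether the factor $2^g$ can be replaced by a polynomial. It is also open how much of the benefit of similarity survives when personal models must stay on the devices.

# Appendix

Appendix A proves Lemmas 1–3, Appendix B proves Proposition 1, and Appendix C proves Theorems 1–3.

## A Upper Bounds

### A.1 Proof of Lemma 1

Each $\rho_i$ is $\delta$-smooth. Hence $\hat F_X$ is $3L$-smooth, $\hat F_X(X)=F(X)$, and
$$\hat F_X(Y)\ge F(Y)+\tfrac\delta2\|Y-X\|^2,\qquad\|\nabla\hat F_X(Y)-\nabla F(Y)\|\le3\delta\|Y-X\| .$$
Each inner step lowers $\hat F_X$ by at least $\xi^2/(24L)$, so an inner loop has at most $24L\Delta/\xi^2$ steps. If the algorithm returns $Y$, then $\|\nabla F(Y)\|\le\xi$. Otherwise $F(Y)\le F(X)-\xi^2/(72\delta)$, which can happen at most $72\delta\Delta/\xi^2$ times. Each outer iteration takes two rounds.

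For the second claim, in each round let every client run gradient descent on $f_i(\cdot,u)$, with step $1/L$, until $\|\nabla_vf_i\|\le\eta$. The server stops if $\|\nabla_uF\|\le\epsilon$, and otherwise takes a gradient step in $u$ with step $1/L$. A server step lowers $F$ by at least $\epsilon^2/(2L)$, and a client step lowers it by at least $\eta^2/(2mL)$. This bounds both the rounds and the queries. ∎

### A.2 Proof of Lemma 2

Let $(V,u)$ be the given point and put $\epsilon'=\epsilon/8$. The minimizer $V^*(y)$ of $F(\cdot,y)$ is $\kappa$-Lipschitz, so $\nabla\Phi(y)=\nabla_uF(V^*(y),y)$ is $2\kappa L$-Lipschitz. Moreover, $\Phi-\frac L2\|\cdot\|^2$ is an infimum of concave functions. Therefore
$$\Psi(y):=L\|y-u\|^2-\Phi(y)$$
is $L$-strongly convex and $4\kappa L$-smooth. Let $y^*$ be its minimizer, and put $s=\|y^*-u\|$.

Strong convexity in $V$ gives $F(V,u)-\Phi(u)\le\frac{\kappa}{2L}\|\nabla_VF\|^2\le\frac{\epsilon'^2}{2L}$. Since $\Psi(y^*)\le\Psi(u)$,
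$$Ls^2\le\Phi(y^*)-\Phi(u)\le F(V,y^*)-\Phi(u)\le\frac{\epsilon'^2}{2L}+\epsilon's+\frac L2s^2 .$$
Thus $Ls\le(1+\sqrt2)\epsilon'$, and $\|\nabla\Phi(y^*)\|=2Ls\le5\epsilon'$.

Run gradient descent on $\Psi$ from $u$ with step $1/(4\kappa L)$, using one round per step. At each iterate, client $i$ fine-tunes from $v_i$ until $\|\nabla_vf_i\|\le\min\{\eta,\epsilon'/(2\kappa^2)\}$. This yields $\nabla\Phi$ with error at most $\epsilon'/(2\kappa)$. The distances $s_k$ from the iterates to $y^*$ therefore satisfy
$$s_{k+1}\le\Bigl(1-\frac1{4\kappa}\Bigr)s_k+\frac{\epsilon'}{8\kappa^2L}.$$
After $O(\kappa\log2\kappa)$ steps, $s_k\le\epsilon'/(\kappa L)$. The fine-tuned point then has $\|\nabla_VF\|\le\eta$ and $\|\nabla_uF\|\le5\epsilon'+2\epsilon'+\epsilon'/2\le\epsilon$.

All iterates stay within $6\epsilon'/L$ of $u$. Each fine-tuning therefore starts from a gradient of norm at most $(\sqrt m+6)\epsilon'$ and takes a dimension-independent number of steps. ∎

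### A.3 Proof of Lemma 3

Write $X^t=(V^t,u^t)$, $\alpha=1/(2Lr^2)$, $\Sigma_t=\|X^{t+1}-X^t\|^2$ and $\Xi_t=\|d^t-\nabla_uF(X^t)\|^2$. With gradients evaluated at $X^t$,
$$\langle\nabla_uF,u^{t+1}-u^t\rangle=-\tfrac\alpha2\|\nabla_uF\|^2-Lr^2\|u^{t+1}-u^t\|^2+\tfrac\alpha2\Xi_t,$$
$$\langle\nabla_VF,V^{t+1}-V^t\rangle=-\tfrac1{4L}\|\nabla_VF\|^2-L\|V^{t+1}-V^t\|^2 .$$
Put $Z_t=\|\nabla_uF\|^2/\epsilon^2+\|\nabla_VF\|^2/\eta^2$. Smoothness gives
$$F(X^{t+1})\le F(X^t)-\frac{\eta^2}{4L}Z_t-\frac L2\Sigma_t+\frac\alpha2\Xi_t .$$

When $\tau$ divides $t$, we have $\Xi_t=0$. Otherwise $X^t$ is determined before the clients are drawn, so $\mathbb E\Xi_t\le\mathbb E\Xi_{t-1}+(L^2/b)\,\mathbb E\Sigma_{t-1}$. Hence
$$\sum_t\mathbb E\Xi_t\le\frac{\tau L^2}{b}\sum_t\mathbb E\Sigma_t .$$
Since $\tau\le2br^2$, the $\Sigma_t$ terms absorb the $\Xi_t$ terms. Summing gives $\frac1T\sum_t\mathbb EZ_t\le4L\Delta/(\eta^2T)\le1/3$. By Markov's inequality, the output is $(\epsilon,\eta)$-stationary with probability at least $2/3$.

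Including the final collection of $V$, the number of contacts is at most
$$2m+mT/\tau+bT\le2m+3T\sqrt m/r=O(m+r\sqrt m\,L\Delta/\epsilon^2).\qquad∎$$

## B Lower Bounds

### B.1 The Locked Chain

We first build an instance with $g\ge2$ clients. Its parameters are:

- sets $S_1,\dots,S_n\subseteq[g]$, each of size at least $g/3$;
- a number of stages $T\ge1$;
- a length $\ell\ge\max\{n,\ell_0\}$, where $\ell_0$ is a large universal constant.

There is a *chain coordinate* $x_t$ for each $t=(k,q)\in[T]\times[n]$, ordered lexicographically. There is a *key coordinate* $y_{i,k}$ for each $i\in[g]$ and $k\in[T]$. Put $\ell_t=\ell$ if $q=n$, and $\ell_t=1$ otherwise.

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t=(k,q)$, define
$$\beta(s)=s\,\sigma(5-|s|),\qquad\psi_t(s)=\int_0^s\sigma(|s'|-1)\,\sigma(9\ell_t-|s'|)\,ds',$$
$$\pi_t(x)=1-\sigma\Bigl(\sum_{t'<t}\sigma(6-|x_{t'}|)^2\Bigr),\qquad\Gamma_t(y)=\sigma\Bigl(\sum_{i\in S_q}\sigma(y_{i,k}-1)^2\Bigr).$$
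The gate $\pi_t$ opens when all earlier chain coordinates are large. The lock $\Gamma_t$ opens when the stage-$k$ key of some client in $S_q$ is present.

Let $\zeta_0=1$ and $\zeta_k(x)=\sigma(|x_{(k,n)}|/\ell-1)$. The common function $H$ and the private functions $h_i$ are
$$J=\sum_t\pi_t(x)\Gamma_t(y)\beta(x_t),\qquad H=-J-\Lambda\sum_t\psi_t(x_t),$$
$$h_i=-3\nu\ell\sum_{k=1}^T\zeta_{k-1}(x)\,\beta(y_{i,k}/\ell).$$
We now fix the universal constants $\Lambda$ and $\nu$.

**Derivatives of $H$.** Let $\varphi$ be bounded with two bounded derivatives. Then $\sigma(\sum_j\varphi(x_j)^2)$ has gradient and Hessian bounded independently of the number of terms. Indeed, these derivatives vanish unless $\sum_j\varphi(x_j)^2\le1$. In that case the inner sum has gradient of norm at most $2\sup|\varphi'|$ and a bounded diagonal Hessian. This applies to $\pi_t$ and $\Gamma_t$.

At any point, only the first $t$ with $|x_t|<5$ can contribute to $J$ or its derivatives. For earlier indices, $\beta$ vanishes with all its derivatives. For later indices, $\pi$ vanishes in a neighborhood. Hence $\|\nabla J\|,\|\nabla^2J\|\le C_1$ for a universal $C_1$.

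Set $\Lambda=C_1+2$. Then $\|\nabla^2H\|$ and every first partial derivative of $H$ are bounded by a universal $C_2\ge2$. Set $\nu=8C_2$.

**Derivatives of $h_i$.** The terms of $h_i$ involve disjoint sets of variables, and $|\beta(s)|\le|s|$. So, for a universal $C_3$, every first partial derivative of $h_i$ is at most $C_3$ in absolute value, and
$$\|\nabla^2h_i\|\le C_3/\ell,\qquad|\partial_{x_t}h_i|\le C_3\max_k|y_{i,k}|/\ell .\tag{1}$$
Since $n\le\ell$, we also have $|H|+|h_i|\le CT\ell$.

**Embedding.** Let $\mathcal E=\{e_t\}\cup\{e'_{i,k}\}$ be an orthonormal family in $\mathbb R^D$. For $w,z\in\mathbb R^D$, put $x_t=\langle e_t,w\rangle$ and $y_{i,k}=\langle e'_{i,k},z\rangle$. With $\chi=\sigma(2-\|(w,z)\|/R)$, define
$$G(w,z)=\chi\,H(x,y),\qquad G_i(w,z)=\chi\,h_i(x,y).$$
The functions $H,h_i$ and their gradients are bounded independently of $R$ and $D$. The derivatives of $\chi$ therefore contribute only $O(1/R)$ to the gradients and Hessians of $G$ and $G_i$, with a constant independent of $D$. For large $R$ and $\ell_0$, both $G$ and $G_i$ are $(\nu/4)$-smooth, and $G_i$ is $(2C_3/\ell)$-smooth.

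With personal model $v=(w,z)$, shared model $u\in\mathbb R^D$ and $\theta=1/(100\ell)$, set
$$f_i^\circ(w,z,u)=\frac\nu2\|w-u\|^2+\frac\nu2\|z\|^2+\frac\theta2\|u\|^2+G(w,z)+G_i(w,z).$$
These losses are $C$-smooth and $1$-strongly convex in $v$, and their differences are $(C/\ell)$-smooth. Their objective $F^\circ$ satisfies $F^\circ(0)=0$ and $F^\circ\ge-CT\ell$.

**Lemma 4 (Stationary points complete the chain).** There is a universal $c_0\in(0,1)$ with the following property. For $R$ large enough, independently of $D$,
$$\|\nabla F^\circ(V,u)\|\le c_0\quad\Longrightarrow\quad\|u\|\le R\ \text{ and }\ |\langle e_{(T,n)},u\rangle|>7 .$$

*Proof.* The function $F^\circ$ is a positive definite quadratic plus a function with bounded gradient. Neither the modulus nor the bound depends on $D$ or on $R\ge1$. The point thus lies in a ball whose radius is independent of $R$ and $D$. For large $R$, we get $\|u\|\le R$ and $\chi=1$ near every $v_i$.

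Let $(x^i,y^i)$ be the coordinates of $v_i$. Put $u_t=\langle e_t,u\rangle$ and $\phi_{i,t}=\partial_{x_t}(H+h_i)(x^i,y^i)$. The $e_t$-component of $\nabla_uF^\circ+\frac1g\sum_i\nabla_wf_i^\circ$ gives
$$\Bigl|\theta u_t+\frac1g\sum_i\phi_{i,t}\Bigr|\le2c_0 .\tag{2}$$

Call client $i$ *good* if $\|\nabla_vf_i^\circ\|\le1$. At most $c_0^2g$ clients are not good. For a good client, the $z$-gradient gives $|y^i_{i,k}|\le(1+C_2+C_3)/\nu$ for all $k$. With $\ell_0$ large, this implies $\beta'(y^i_{i,k}/\ell)=1$ and, by (1), $|\partial_{x_t}h_i|\le1$. Since $\nu\ge C_2+2$, the $w$- and $z$-gradients of a good client now give
$$|x_t^i-u_t|\le1,\qquad|y^i_{i,k}-3\zeta_{k-1}(x^i)|\le1\qquad\text{for all }t,k.\tag{3}$$

No index $t$ can have the following property:

> $(*)$ $|u_t|\le9\ell$; $\phi_{i,t}\le0$ for all good $i$; and $\phi_{i,t}\le-1$ for all good $i$ in some set of at least $g/3$ clients.

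Indeed, $(*)$ would give
$$\theta u_t+\frac1g\sum_i\phi_{i,t}\le0.09-\frac13+c_0^2(1+C_2+C_3),$$
which contradicts (2) for small $c_0$.

Suppose that $3\le|u_t|\le9\ell_t-2$. By (3), every good client has $\psi_t'(x^i_t)=1$, so $\phi_{i,t}\le-\Lambda+C_1+1=-1$. This gives $(*)$. Hence every index is either *low*, meaning $|u_t|<3$, or *high*, meaning $|u_t|>9\ell_t-2$.

Suppose that some index is low, and let $t=(k,q)$ be the first one. For a good client, (3) gives $|x^i_{t'}|\ge6\ell_{t'}$ for all $t'<t$. Thus $\pi_t(x^i)=\zeta_{k-1}(x^i)=1$, and so $y^i_{i,k}\ge2$. Also $|x^i_t|<4\le\ell$, which gives $\partial_{x_t}J=\Gamma_t(y^i)$ and $\partial_{x_t}h_i=0$.

Since $\psi_t'\ge0$, we obtain $\phi_{i,t}\le-\Gamma_t(y^i)\le0$. Moreover, $\Gamma_t(y^i)=1$ for every good $i\in S_q$. This gives $(*)$ again. Every index is therefore high, including $(T,n)$. ∎

### B.2 What a Protocol Can Learn

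In all our instances, a query consists of several blocks in $\mathbb R^D$ and at most one scalar. Call a query *blind outside* $\mathcal A\subseteq\mathcal E$ if each of its blocks $o$ with $\|o\|\le2R$ satisfies $|\langle e,o\rangle|<1$ for all $e\in\mathcal E\setminus\mathcal A$.

Call $\mathcal A$ *closed* for a function if, at every such query, replacing the vectors outside $\mathcal A$ by zero in the definition of the function changes neither its value nor its gradient.

Let $k\in[T]$, and let $P\subseteq[g]$ be disjoint from at least one $S_q$. Take the first such $q$, and define
$$\mathcal A(k,P)=\{e_t:t<(k,q)\}\cup\{e'_{i,k'}:i\in[g],\,k'<k\}\cup\{e'_{i,k}:i\in P\}.$$
This set grows with $P$, and it contains $\mathcal A(k',P')$ whenever $k'<k$. It never contains $e_{(T,n)}$.

**Lemma 5.** The set $\mathcal A(k,P)$ is closed for $G$, and for $G_i$ whenever $i\in P$.

*Proof.* If $\|(w,z)\|\ge2R$, the values and gradients vanish. Otherwise the query lies in the open set where all coordinates outside $\mathcal A(k,P)$ belong to $(-1,1)$. We check that $H$ and $h_i$ do not depend on those coordinates there.

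- For $t\ge(k,q)$, we have $\psi_t(x_t)=0$.
- For $t>(k,q)$, we have $\pi_t=0$, because $|x_{(k,q)}|<1$.
- Keys outside the set enter the locks only through $\sigma(y-1)=0$. In particular, $\Gamma_{(k,q)}=0$.
- The terms of $h_i$ with $k'\le k$ involve only coordinates in the set. Those with $k'>k$ have $\zeta_{k'-1}=0$. ∎

**Lemma 6 (Hiding).** Fix a protocol with a finite budget that ends by naming at most $m$ vectors in $\mathbb R^D$. Suppose that each contact is assigned a set $\mathcal A\subseteq\mathcal E$ which

- is closed for the loss of the contacted client;
- has its indices determined by the client selections made so far and by the identity of the contacted client;
- contains the sets assigned in all earlier rounds.

Let $\mathcal E$ be a uniformly random orthonormal family. For large $D$, with probability at least $0.9$, the named vectors are blind outside the union of the assigned sets.

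*Proof.* Consider an auxiliary run in which each contact is answered with the vectors outside its assigned set replaced by zero. Fix the protocol's random seed. In this run, a query is determined by the vectors in its assigned set.

Expose these vectors in the order in which they are assigned. Each choice of index depends only on vectors already exposed. Conditionally on them, every remaining $e$ is therefore uniform on the unit sphere of a subspace of dimension at least $D-|\mathcal E|$. For a block $o$ with $\|o\|\le2R$, Markov's inequality gives
$$\Pr\bigl(|\langle e,o\rangle|\ge1\bigr)\le\frac{4R^2}{D-|\mathcal E|}.$$
The same argument applies to the named vectors.

The number of these events is bounded independently of $D$. For large $D$, none occurs with probability at least $0.9$. In that case, closedness and induction over the queries show that the true run equals the auxiliary run. ∎

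Fix $\eta_0=c_0/5$. Sections B.3 and B.4 work at accuracy $(a\eta_0,\eta_0)$, and Section B.5 rescales.

### B.3 Rounds

Take $g=m$, and let $S_1,S_2$ partition $[m]$ as evenly as possible. Use the losses $f_i^\circ(w,z,au)$, started at zero. They are $Ca^2$-smooth and $1$-strongly convex in $v$. Their differences are $(C/\ell)$-smooth, and the gap is at most $CT\ell$.

An $(a\eta_0,\eta_0)$-stationary point satisfies $\|\nabla F^\circ(V,au)\|\le c_0$. By Lemma 4, $\|au\|\le R$ and $|\langle e_{(T,n)},au\rangle|>7$.

Consider a protocol with at most $T$ rounds. In round $k$, assign $\mathcal A(k,\{i\})$ to client $i$. By Lemma 5, this assignment satisfies the hypotheses of Lemma 6, and $e_{(T,n)}$ is never assigned. Apply Lemma 6 to the vector $au$. The protocol succeeds with probability at most $0.1$ for random $\mathcal E$, and hence also for some fixed $\mathcal E$.

### B.4 Contacts

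**Construction.** Let $S_1,\dots,S_n$ be all subsets of $[g]$ of size $\lceil g/2\rceil$, so that $n\le2^g$. Form $p=\lfloor m/g\rfloor$ groups of $g$ clients, and note that $m\le2pg$. Let $j(i)\in[p]$ be the group of client $i$, with $j(i)=0$ for leftover clients.

Each group $j$ receives its own copy $G^j,G_i^j,F_j^\circ$ of the locked chain. The copies use disjoint parts of one orthonormal family $\mathcal E$.

The shared model is $u=(u_1,\dots,u_p)$. The personal model is $v=(s,(w_j,z_j)_{j\le p})$, where $s\in\mathbb R$ and $u_j,w_j,z_j\in\mathbb R^D$. Put
$$\gamma=a\sqrt{m/g},\qquad B=\nu\gamma,\qquad A=(\nu+\theta)a^2+(1-g/m)B .$$
Then $B\ge\nu$, and $A-B=(\nu+\theta)a^2-\nu a\sqrt{g/m}\ge0$.

Let $W$ be the radial function on $\mathbb R^D$ with $W(0)=0$ and radial derivative $\min\{\|w\|,(2R-\|w\|)_+\}$. It is $1$-smooth, it is bounded with bounded gradient, and it equals $\|w\|^2/2$ for $\|w\|\le R$.

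Let $\omega_j(s)=\sigma(2-|s-4Mj|/M)$. At most one $\omega_j(s)$ is nonzero, and $\omega_j(s)=1$ when $|s-4Mj|\le M$. We choose $R$ large, then $M$ large, and then $D$ large. Define
$$\begin{aligned}f_i={}&\frac\nu2\bigl(s-4Mj(i)\bigr)^2+\frac A2\|u\|^2+\sum_{j=1}^p\Bigl[\frac B2\|w_j\|^2-B\langle w_j,u_j\rangle+\frac\nu2\|z_j\|^2\Bigr]\\&+\sum_{j=1}^p\omega_j(s)\bigl[G^j(w_j,z_j)-(B-\nu)W(w_j)\bigr]+G_i^{j(i)}(w_{j(i)},z_{j(i)}).\end{aligned}\tag{4}$$
The last term is omitted for leftover clients. Initially $s_i=4Mj(i)$, and all other variables are zero. The scalar $s$ selects the block whose curvature is lowered from $B$ to $\nu$.

**Regularity.** The brackets multiplying $\omega_j$ are bounded with bounded gradient, independently of $M$ and $D$. So the terms involving $\omega_j'$ or $\omega_j''$ tend to zero uniformly as $M\to\infty$.

Without these terms, the Hessian in $v$ is at least $\nu-\nu/4-\nu/4$ wherever it exists, because $\nabla^2W\preceq I$. For large $M$, each $f_i$ is therefore $1$-strongly convex in $v$. It is also $C\kappa_g$-smooth, since $\kappa_g=a^2+\gamma$. The difference of two losses is an affine function plus at most two private terms, so it is $(C/\ell)$-smooth.

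**Decomposition.** Suppose that $|s_i-4Mj(i)|\le M$ for all $i$. Write $w_{ij},z_{ij}$ for the blocks of client $i$, and put $V_j=(w_{ij},z_{ij})_{i:j(i)=j}$. Completing squares and using $g\gamma^2/m=a^2$ gives
$$\begin{aligned}F={}&\frac gm\sum_jF_j^\circ(V_j,\gamma u_j)+\frac{B-\nu}m\sum_{i:j(i)>0}\Bigl[\tfrac12\|w_{i,j(i)}\|^2-W(w_{i,j(i)})\Bigr]\\&+\frac1m\sum_i\Bigl[\frac\nu2\bigl(s_i-4Mj(i)\bigr)^2+\sum_{j\ne j(i)}\Bigl(\frac B2\|w_{ij}-u_j\|^2+\frac\nu2\|z_{ij}\|^2\Bigr)\Bigr].\end{aligned}\tag{5}$$
The function $\frac12\|\cdot\|^2-W$ is convex and nonnegative, so $F\ge-CT\ell$ in this region.

Outside this region, the first term of (4) contributes at least $\nu M^2/(2m)$ to $F$. The rest of the first line is nonnegative because $A\ge B$, and the second line is bounded independently of $M$. Hence $F\ge0$ there for large $M$. Since $F=0$ initially, the gap is at most $CT\ell$.

**Stationary points.** Take an $(a\eta_0,\eta_0)$-stationary point. Then $|\partial_sf_i|\le\sqrt m$ for every $i$. For large $M$, this forces $|s_i-4Mj(i)|<M$, so (5) holds near the point.

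Without the terms $G^j$ and $G^j_i$, the right side of (5) is strongly convex and is minimized at the initial point. Its modulus, and the gradient bound on those terms, are independent of $R$, $M$ and $D$. For large $R$, every $\|w_{ij}\|$ is thus less than $R$, and the term of (5) containing $W$ vanishes near the point.

Differentiating (5) now gives
$$\frac{g\gamma}m(\nabla_uF_j^\circ)(V_j,\gamma u_j)=\nabla_{u_j}F+\frac1m\sum_{i:j(i)\ne j}\nabla_{w_j}f_i .$$
Stacked over $j$, the right sides have norm at most $a\eta_0+\eta_0\le2a\eta_0$. Since $(g\gamma/m)^2=a^2g/m$, we obtain $\frac gm\sum_j\|\nabla_uF_j^\circ\|^2\le4\eta_0^2$.

The gradient of $f_i$ in its own blocks $(w_{j(i)},z_{j(i)})$ is its personal gradient in the locked chain. Hence $\frac gm\sum_j\|\nabla_VF_j^\circ\|^2\le\eta_0^2$. Using $m\le2pg$,
$$\frac1p\sum_j\|\nabla F_j^\circ\|^2\le10\eta_0^2=0.4\,c_0^2 .$$
By Lemma 4, more than half of the groups satisfy
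$$\|\gamma u_j\|\le R\quad\text{and}\quad|\langle e^j_{(T,n)},\gamma u_j\rangle|>7 .\tag{6}$$

**Counting contacts.** Consider a protocol with at most $mT/12$ contacts. We may assume that it makes one contact per round, since this only gives it more information.

Divide the contacts with each group into consecutive batches of size $\lfloor g/2\rfloor$. Suppose that the latest contact with a group, counting the current one, lies in batch $k$. Let $P$ be the set of its members contacted so far in that batch. Before the first contact with the group, take $k=1$ and $P=\emptyset$.

Since $|P|\le\lfloor g/2\rfloor$, the set $P$ is disjoint from some $S_q$. If $k\le T$, associate with the group its copy of $\mathcal A(k,P)$. If $k>T$, associate all of its vectors, and call the group *exhausted*.

Assign to each contact the union of these sets over all groups. The unions increase with time. By Lemma 5, each union is closed for every $G^j$ and for the private term of the contacted client. It is therefore closed for that client's loss, and Lemma 6 applies to the vectors $\gamma u_j$.

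An exhausted group has used more than $Tg/3$ contacts, so at most $m/(4g)\le p/2$ groups are exhausted. If the output is stationary, some group that is not exhausted satisfies (6). Its vector $e^j_{(T,n)}$ was never assigned. By Lemma 6, the protocol succeeds with probability at most $0.1$ for random $\mathcal E$, and hence also for some fixed $\mathcal E$.

### B.5 Proof of Proposition 1

Let $\kappa'=a^2$ for the instance of Section B.3, and $\kappa'=\kappa_g$ for that of Section B.4. For a universal $\bar C\ge1$, both instances are $\bar C\kappa'$-smooth and $1$-strongly convex in $v$. Their differences are $(\bar C/\ell)$-smooth, and their gap is at most $\bar CT\ell$.

Replace each loss $f_i$ by $\lambda\rho^2f_i(\cdot/\rho)$, and multiply the initial point by $\rho$, where
$$\lambda=\frac L{\bar C\kappa'},\qquad\rho=\frac\epsilon{\lambda a\eta_0},\qquad\ell=\max\Bigl\{n,\ell_0,\frac{\bar C\lambda}\delta\Bigr\},\qquad T=\Bigl\lfloor\frac\Delta{\bar C\lambda\rho^2\ell}\Bigr\rfloor .$$
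Assumptions 1 and 2 hold by construction. Assumption 3 holds because $\kappa\ge\bar C\kappa'$. Since $a\le\epsilon/\eta$, an $(\epsilon,\eta)$-stationary point of the scaled instance gives an $(a\eta_0,\eta_0)$-stationary point of the original. Finally,
$$\frac\Delta{\bar C\lambda\rho^2\ell}=\frac{\eta_0^2a^2\lambda}{\bar C\ell}\cdot\frac\Delta{\epsilon^2}\ge c\,a^2\min\Bigl\{\delta,\frac L{n\kappa'}\Bigr\}\frac\Delta{\epsilon^2}.$$
If $T=0$, there is nothing to prove. Otherwise Section B.3, with $n=2$, gives part a), and Section B.4, with $n\le2^g$, gives part b). ∎

## C Proofs of Theorems 1–3

**Upper bounds.** If $K=r^2$, run Algorithm 1 with $\xi=\eta$. Otherwise $K=\kappa$; run it with $\xi=\epsilon/(8\sqrt\kappa)$ and then apply Lemma 2. Together with the second claim of Lemma 1, this gives
$$N_{\rm rnd}=O\bigl(K\log2K+\min\{\delta K,L\}\Delta/\epsilon^2\bigr),\qquad N_{\rm con}\le mN_{\rm rnd}.$$

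It remains to obtain the term $\sqrt{mK}L$ in Theorem 2, which matters only when $K<m$. In that case $\kappa\ge\sqrt{C_0mK}>K$. Hence $K=r^2$, and Lemma 3 gives the bound.

**Lower bounds.** Take $a^2=\max\{1,K/(2\bar C)\}$. Then $a^2\asymp K$, $a^2\le K\le r^2$ and $\bar Ca^2\le\kappa/2$. Proposition 1a) gives Theorem 1.

If $g\ge C_0mK/\kappa^2$, then $\bar Ca\sqrt{m/g}\le\kappa/2$, so Proposition 1b) applies. Under the hypothesis of Theorem 2 we may take $g=2$, and
$$m\,a^2\min\Bigl\{\delta,\frac L{4\kappa_2}\Bigr\}\asymp\min\bigl\{m\delta K,\ \sqrt{mK}\,L,\ mL\bigr\}.$$
Under the hypothesis of Theorem 3, we have $\kappa_g\le K+\sqrt{mK/g}$. The minimum in Proposition 1b) therefore equals $\delta$, and the coefficient is of order $m\delta K$.

Once $\Delta/\epsilon^2$ exceeds a threshold depending only on $m,L,\delta,K$, the floors and the additive terms affect only the constants. ∎
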